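# The Value of Commitment in Social Learning from Patient Reviewers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the infinite-horizon review game of Smirnov and Starkov, in which consumers buy selfishly, review altruistically, and cannot commit to what they will write. Quality is binary and likelihood ratios are unbounded. We show that all equilibria in which a reviewer can always stop sales become efficient as reviewers become patient, although truthful reviewing does not. Such equilibria exist, and their regret is within a squared logarithmic factor of the optimum under commitment. When the log-likelihood ratio has a log-concave density and a thin lower tail, as with normal utilities, we determine the set of equilibrium regrets to leading order, allowing history-dependent strategies. The ratio of the least equilibrium regret to the least regret under commitment then converges to an explicit function of the prior. This function equals two when the first consumer is indifferent about buying, exceeds two at more optimistic priors, and tends to three as the prior approaches certainty of high quality.

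## 1 Introduction

A market learns about a product only while somebody buys it. If reviews are truthful, a few unlucky experiences can stop the sales of a good product, and no later evidence arrives to correct the mistake. The usual remedy is a platform that collects experiences privately and commits to a rule for releasing them. How well can consumers do without such a platform?

Smirnov and Starkov (2025) propose a model in which to ask this question. Each consumer buys only if doing so serves her own interest. She then writes whatever review best serves those who follow, and anything she leaves out is lost. The authors study both a reviewing norm to which consumers are committed and cheap talk, in which a review must be optimal when it is written. For infinite-horizon cheap talk they show that some experiences must be pooled unless a cascade follows. They note that the multiplicity of equilibria prevents them from giving a tight characterization. This leaves open whether uncommitted reviewers can learn efficiently, and how much commitment is worth.

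We answer both questions for patient reviewers, keeping the model's binary quality and unbounded likelihood ratios. Performance is measured by *regret*, the shortfall of average discounted welfare from its full-information level.

Our first theorem says that cheap talk can fail in only one way. Call a history *deaf* if no review would stop sales there, as happens under babbling. As reviewers become patient, regret vanishes if and only if a vanishing discounted share of consumers buy a bad product at deaf histories. In particular, all equilibria without deaf histories are asymptotically efficient. Their regret matches the commitment optimum up to a squared logarithm, and a stationary equilibrium of this kind always exists. Patient strategic reviewers can thus remove the learning failure of truthful ones without transfers, commitment or private records.

Our second theorem gives the exact asymptotic value of commitment. It requires the log-likelihood ratio to have a log-concave density and a thin lower tail, which covers the normal example of Smirnov and Starkov. It ranges over all equilibria, including history-dependent ones. If the first consumer is indifferent about buying, the least equilibrium regret is asymptotically *twice* that of the best norm. At higher priors the factor is larger and is given by an explicit formula.

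The extra loss has a simple source. A good norm removes a bad product quickly. But a reviewer who expects her successors to do this has little reason to stop sales herself, since she might be condemning a good product. To make her act, the market must be slow to remove the product if she does not. The necessary delay costs as much as all the mistakes made under commitment.

Section 2 discusses related work, and Section 3 presents the model. Section 4 gives the benchmarks. Sections 5 and 6 contain the two theorems, and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

The closest paper is Smirnov and Starkov (2025), from which we take the model and the comparison between commitment and cheap talk. In a three-period example they show that cheap talk takes the interval form of Crawford and Sobel (1982) and can produce too much experimentation. Their infinite-horizon cheap talk results concern the shape of communication and give no welfare bounds. Our proofs do not use their characterization of the optimal norm. Bénabou and Vellodi (2025) study similar preferences with verifiable disclosure.

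Incomplete learning in bandit problems goes back to Rothschild (1974), and Banihashem et al. (2023) quantify it for myopic agents who see all past outcomes. Kremer et al. (2014), Mansour et al. (2015) and Che and Hörner (2018) show how a committed planner with private records can induce exploration. Koh and Li (2026) compare transparency with adaptive disclosure by such a designer when tastes differ. Our reviewers have neither the commitment nor the records.

In observational learning, unbounded beliefs deliver correct long-run choices (Smith and Sørensen, 2000). The tails of the signal distribution govern the number of mistakes along the way (Rosenberg and Vieille, 2019; Brandl et al., 2026). In those models signals keep arriving whatever agents do. Here they stop with sales, and unbounded beliefs do not rescue truthful reviewing. Cheap talk between long-lived players is studied by Renault et al. (2013) and, in an experimentation game, by Heidhues et al. (2015). Each of our senders speaks once.

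We borrow several ideas. Waiting for extreme observations is the classical response to limited memory (Cover, 1969; Hellman and Cover, 1970; Wilson, 2014). Our existence proof uses the principle that a team optimum is optimal person by person (Radner, 1962), which Smith et al. (2021) apply to altruistic herding. The construction in Section 6 uses self-generation (Abreu et al., 1990). Delay plays a role in it like that of burned money in Austen-Smith and Banks (2000).

## 3 The Model

### 3.1 Primitives

**Product.** A product of fixed quality $\theta\in\{L,H\}$ sells at a price $c\in(L,H)$. In each period $t=0,1,\dots$ a new consumer arrives. If she buys, she draws a utility $v_t$ from a density $f_\theta$ with mean $\theta$. Draws are independent given $\theta$, and the two distributions are mutually absolutely continuous. Write
$$Z_t=\frac{f_H(v_t)}{f_L(v_t)},\qquad F(z)=\mathbb P_L(Z\le z),\qquad G(z)=\mathbb P_H(Z\le z)=\mathbb E_L[Z;Z\le z].$$
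We maintain the following condition, which is implied by the assumptions of Smirnov and Starkov.

**Assumption (Unbounded beliefs).** $F$ is continuous and strictly increasing on $(0,\infty)$.

**Consumers.** We represent a belief $p=\mathbb P(\theta=H)$ by the payoff-weighted *odds*
$$x=\frac{p(H-c)}{(1-p)(c-L)}.$$
A consumer buys if and only if her expected utility covers the price, that is, $x\ge1$. The prior odds $x_0\ge1$ are fixed.

**Reviews and timing.** A consumer reads all earlier reviews and decides whether to buy. If she buys, she observes her experience and posts a review $m\in[0,1]$. In reviewing she maximizes the expected surplus of later consumers, discounted by $\beta\in(0,1)$. If she does not buy, nothing is learned and nobody buys again.

### 3.2 Histories, State Variables, Strategies

A history is a finite sequence of reviews. A *profile* measurably assigns public odds $x$ to each history. The history is *open* if $x\ge1$ and *closed* otherwise. At each open history the profile also specifies a possibly random review as a function of the reviewer's private odds $y=xZ$.

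A subscript $m$ refers to the history that follows review $m$. We require Bayes' rule at every open history: $x_m=\mathbb E_L[y\mid m]$ almost surely. Odds after unused reviews are unrestricted. Public odds are thus a martingale given $L$.

Let $\tau\in\{0,1,\dots,\infty\}$ be the number of purchases from a given history onward, and set
$$a=1-\mathbb E_L[\beta^\tau],\qquad b=\mathbb E_H[\beta^\tau],\qquad R=a+xb .$$
Here $a$ is the discounted share of consumers who buy a bad product, and $b$ is the discounted share who miss a good one. Average discounted welfare falls short of its full-information level by $(1-p)(c-L)R$, so we call $R$ the *regret*. We write $R_0$ for its value at the initial history.

At a closed history $(a,b)=(0,1)$. At an open history,
$$a=1-\beta+\beta\,\mathbb E_L[a_m],\qquad xb=\beta\,\mathbb E_L[x_mb_m],\qquad R=1-\beta+\beta\,\mathbb E_L[R_m].\tag{1}$$
Counting time from that history, a change of measure gives
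$$xb=\mathbb E_L[\beta^\tau x_\tau;\tau<\infty]=\mathbb E_L[\beta^\tau y_{\tau-1};\tau<\infty].\tag{2}$$
Since $x_\tau<1$, we have $xb\le1-a$ and hence $R\le1$.

### 3.3 Maximization Problem and Equilibrium Definition

A reviewer with private odds $y$ evaluates review $m$ by the loss $a_m+yb_m$.

**Definition.** A profile is an *equilibrium* if, at every open history, the review sent almost surely attains
$$\varphi(y):=\inf_{m\in[0,1]}\,(a_m+yb_m).\tag{3}$$

This includes the Markov perfect equilibria with cheap talk of Smirnov and Starkov. Let $\mathcal R(\beta)$ be the set of values of $R_0$ over all equilibria. Let $R^C(\beta)$ be the infimum of $R_0$ over all profiles. This is the regret of the best reviewing norm under commitment, with purchases still voluntary.

## 4 Truthful Reviews and Commitment

Under truthful reviewing the first consumer closes the market whenever $x_0Z<1$. Hence $R_0\ge\beta x_0G(1/x_0)$, which does not vanish as $\beta\to1$.

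To describe what commitment achieves, let $\rho=\rho(\beta)$ be the unique root in $(0,1)$ of
$$(1-\beta)(1-\rho)=\beta\,\mathbb E_L(\rho-Z)^+ .\tag{4}$$
Unbounded beliefs imply that $\rho\to0$ as $\beta\to1$. Our exact asymptotic results use one more condition, which we assume only where stated.

**Assumption (Regularity).** Given $L$, the variable $\ln Z$ has a log-concave density. Moreover, $F(\lambda z)/F(z)\to0$ as $z\to0$ for every $\lambda\in(0,1)$.

For example, let $v\sim\mathcal N(\theta,\sigma^2)$ and $d=(H-L)/\sigma$. Then $\ln Z\sim\mathcal N(-d^2/2,d^2)$ given $L$, and Regularity holds. Since $\frac\rho2F(\frac\rho2)\le\mathbb E_L(\rho-Z)^+\le\rho F(\rho)$, equation (4) gives $\ln(1/\rho)\sim d\sqrt{2\ln(1/(1-\beta))}$.

**Proposition 1.** *Every profile has $R_0\ge\rho$. Under Regularity, $R^C(\beta)/\rho\to1$ as $\beta\to1$.*

A nearly optimal norm keeps bringing the public back to indifference. It closes the market only from there, and only after an experience with $Z$ below roughly $\rho$. Almost all of its regret comes from wrongly rejecting good products.

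## 5 Cheap Talk: Efficiency

### 5.1 An Equilibrium with Two Reviews

Call a profile *warn-or-pass* if there are cutoffs $\zeta_0,\zeta_1,\dots$ with the following property. Reviewer $t$ closes the market when $Z_t\le\zeta_t$, and otherwise sends a single review that keeps it open.

**Proposition 2.**

1. *For every $\beta$ there is a warn-or-pass equilibrium in which strategies depend on the history only through the public odds, and a closing review is available at every open history.*
2. *Under Regularity, $R_0/\rho\to\infty$ as $\beta\to1$ along every family of warn-or-pass profiles.*

Each pass makes the public more optimistic. Late warnings are therefore issued when the product is more likely to be good, which makes them costly.

### 5.2 All Equilibria

An open history is *deaf* if every review keeps the market open. Define
$$D=(1-\beta)\,\mathbb E_L\sum_{t<\tau}\beta^t\,\mathbf 1\{\text{the period-}t\text{ history is deaf}\}.$$
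Smirnov and Starkov assume that unused reviews are read as bad news. Under that convention a history can be deaf only if all reviews are in use.

**Theorem 1.** *There is a constant $K$, depending only on $F$ and $x_0$, such that for every $\beta\in(0,1)$ and every equilibrium,*
$$\max\{\rho,D\}\ \le\ R_0\ \le\ K\Big(D\ln\frac eD+\rho\ln^2\frac e\rho\Big),$$
*where $D\ln(e/D)=0$ if $D=0$. Thus, as $\beta\to1$, a family of equilibria has $R_0\to0$ if and only if it has $D\to0$.*

Two forces drive the result. First, a reviewer who is nearly sure that the product is bad, and who can close the market, will accept only a continuation in which a bad product sells little. Such a reviewer eventually arrives, so $a$ is small. Second, when $a$ is small, keeping the market open is cheap. Only reviewers who are nearly sure will then close it, so $b$ is small too. Neither force depends on how the other reviews are interpreted.

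Unbounded bad news is necessary for efficiency. If $Z\ge\underline z>0$, then (2) gives $R_0\ge\underline z$ in every profile.

## 6 Cheap Talk: The Value of Commitment

Write $\mu^-(\zeta)=\mathbb E_L[Z\mid Z\le\zeta]$ and $\mu^+(\zeta)=\mathbb E_L[Z\mid Z>\zeta]$. For $\xi>1$, let $\zeta(\xi)$ be the unique solution of $\mu^-(\zeta)=1/\xi$.

A *poll with factor $\xi$* asks a reviewer whether $Z\le\zeta(\xi)$. The low answer divides the public odds by $\xi$, and the high answer multiplies them by $\mu^+(\zeta(\xi))$. Define $j(1)=0$ and
$$j(\xi)=(\xi-1)\,\frac{\zeta(\xi)}{\mu^+(\zeta(\xi))},\qquad u(x)=\inf\Big\{\sum_{i=1}^nj(\xi_i):\ n\ge0,\ \xi_i\ge1,\ \prod_{i=1}^n\xi_i=x\Big\}.\tag{5}$$
Neither function depends on $\beta$.

**Theorem 2.** *Assume Regularity. For every $\varepsilon>0$ and all $\beta$ close enough to one,*
$$\big[(2+u(x_0)+\varepsilon)\rho,\ 1\big]\ \subseteq\ \mathcal R(\beta)\ \subseteq\ \big[(2+u(x_0)-\varepsilon)\rho,\ 1\big].$$
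*The regrets on the left are attained by pure equilibria that use at most two reviews at each history. Consequently,*
$$\lim_{\beta\to1}\frac{\inf\mathcal R(\beta)}{R^C(\beta)}=2+u(x_0).$$
*Moreover, $u(1)=0$, $0<u(x)\le\ln x$ for $x>1$, and $u(x)\to1$ as $x\to\infty$.*

The least regret has three parts.

The first, $\rho$, is also paid under commitment. Experiences with $Z$ appreciably below $\rho$ are too rare to wait for. Almost all warnings must therefore come from reviewers whose odds are about $\rho$ or more.

The second, another $\rho$, makes those reviewers willing to warn. By (3), a reviewer closes the market only if $y\le a_m/(1-b_m)$ for every review $m$ that keeps it open. If she passes, a bad product must therefore go on to reach a share of about $\rho$ of consumers.

The third, $u(x_0)\rho$, is the cost of bringing an optimistic public down to indifference. Higher public odds protect a good product, so reviewers are tempted to exaggerate. Exaggeration is deterred only if a high review also prolongs the sales of a bad product. For a poll with factor $\xi$, the expected cost of this deterrent is $j(\xi)\rho$. The proof shows that richer messages cannot lower the total cost.

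The equilibria that approach the bound cycle through three phases:

1. *Polling.* Polls are held until the public odds equal one. Each high answer lengthens the next phase.
2. *Grace period.* Consumers buy and reviews are ignored.
3. *Trial.* Reviewers warn if $Z$ is below roughly $\rho$. If no warning arrives before the odds have risen slightly, polling resumes.

These equilibria are history-dependent, and their first two phases are deaf. They need no public randomization. The lower bound applies to all equilibria.

## 7 Conclusion

With binary quality and unbounded beliefs, patient altruistic reviewers learn efficiently whenever their warnings are heeded. Commitment then affects only how small the remaining loss is. Under Regularity, losing commitment multiplies the least regret asymptotically by $2+u(x_0)$. Approaching this value requires more than warnings and a single neutral review.

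We have not determined whether stationary Markov equilibria, or equilibria without deaf histories, attain the same constant. The constant for distributions that violate Regularity also remains open.

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1041–1063.

Austen-Smith, D., and J. Banks (2000). Cheap talk and burned money. *Journal of Economic Theory* 91, 1–16.

Bagnoli, M., and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Banihashem, K., M. Hajiaghayi, S. Shin, and A. Slivkins (2023). Bandit social learning: Exploration under myopic behavior. Working paper.

Bénabou, R., and N. Vellodi (2025). (Pro-)social learning and strategic disclosure. *American Economic Journal: Microeconomics* 17(4), 102–125.

Brandl, F., W. Huang, and A. Jain (2026). On the inefficiency of social learning. arXiv:2602.08812.

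Che, Y.-K., and J. Hörner (2018). Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* 133, 871–925.

Cover, T. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 828–835.

Crawford, V., and J. Sobel (1982). Strategic information transmission. *Econometrica* 50, 1431–1451.

Heidhues, P., S. Rady, and P. Strack (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory* 159, 531–551.

Hellman, M., and T. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41, 765–782.

Koh, A., and R. Li (2026). Balanced social learning. arXiv:2610.25814.

Kremer, I., Y. Mansour, and M. Perry (2014). Implementing the "wisdom of the crowd". *Journal of Political Economy* 122, 988–1012.

Mansour, Y., A. Slivkins, and V. Syrgkanis (2015). Bayesian incentive-compatible bandit exploration. *ACM Conference on Economics and Computation*, 565–582.

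Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics* 33, 857–881.

Renault, J., E. Solan, and N. Vieille (2013). Dynamic sender–receiver games. *Journal of Economic Theory* 148, 502–534.

Rosenberg, D., and N. Vieille (2019). On the efficiency of social learning. *Econometrica* 87, 2141–2168.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9, 185–202.

Smirnov, A., and E. Starkov (2025). Designing social learning. *European Economic Review* 178. arXiv:2405.05744.

Smith, L., and P. Sørensen (2000). Pathological outcomes of observational learning. *Econometrica* 68, 371–398.

Smith, L., P. Sørensen, and J. Tian (2021). Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies* 88, 2527–2554.

Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica* 82, 2257–2294.

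## Appendix

Throughout, $\mathbb P$ and $\mathbb E$ are conditional on $L$, and asymptotic notation refers to $\beta\to1$. A review is called open or closing according to the history it leads to.

### A.1 Supplementary Lemmas

**Lemma 1.** *At every open history of an equilibrium there is $l\in[0,1]$ such that, almost surely, the market closes if and only if $y<l$. Moreover,*
$$a\ge\beta l\,\mathbb E[1-b_m]\qquad\text{and}\qquad\beta l\le K_0a,$$
*where $K_0\ge1$ depends only on $F$.*

*Proof.* At a deaf history take $l=0$. Otherwise let $l$ be the infimum of $a_m/(1-b_m)$ over open reviews. Open reviews exist because $\mathbb E x_m=x\ge1$. They satisfy $b_m\le\beta$ and $a_m+b_m\le R_m\le1$, so $l\le1$.

Closing gives loss $y$. It is strictly better than every open review when $y<l$, and strictly worse than some open review when $y>l$. Every review satisfies $a_m\ge l(1-b_m)$, so (1) gives the first inequality.

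For the second, let $\gamma=1-\max_{x\in[1,2]}\mathbb E[xZ\mid xZ\le1]>0$. We claim that $b\le1-\gamma/4$ at every open history. If $x\ge3/2$, this follows from $xb\le1$. If $x<3/2$, the public odds ever exceed $2$ with probability at most $3/4$, by the maximal inequality. When the market closes from odds at most $2$, the conditional mean of $y$ is at most $1-\gamma$. Thus (2) gives $xb\le\frac34+\frac14(1-\gamma)$, proving the claim.

The review is open whenever $Z>1$. We can therefore take $K_0=4/[\gamma(1-F(1))]$. ∎

Let $k(\zeta)=\zeta/\mu^+(\zeta)<1$. For $\xi>1$ and $\zeta=\zeta(\xi)$, put
$$q(\xi)=\xi\zeta=\frac{\zeta}{\mu^-(\zeta)}>1,\qquad\nu(\xi)=\xi\mu^+(\zeta)>\xi,\qquad\Delta(\xi)=q(\xi)-k(\zeta)=q(\xi)\Big(1-\frac1{\nu(\xi)}\Big).$$
The identity $\mathbb EZ=1$ gives $\xi-1=(1-F(\zeta))(\nu(\xi)-1)$. Hence
$$j(\xi)=(\xi-1)k(\zeta)=(1-F(\zeta))\Delta(\xi)\le\min\{\xi-1,\ q(\xi)\}.\tag{6}$$
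In particular, $j$ is continuous on $[1,\infty)$. Note that $\zeta(\xi)$ decreases from $\infty$ to $0$ as $\xi$ rises.

**Lemma 2.** *Assume Regularity.*

*(a) Both $k(\zeta)$ and $\zeta/\mu^-(\zeta)$ are nondecreasing, and $\zeta/\mu^-(\zeta)\to1$ as $\zeta\to0$. Thus $q(\xi)$ is nonincreasing and tends to one as $\xi\to\infty$.*

*(b) For $\lambda<1$, $\rho F(\lambda\rho)=o(1-\beta)$. For $\lambda>1$, $1-\beta=o(\rho F(\lambda\rho))$. In particular, $1-\beta=o(\rho)$.*

*(c) The function $u$ has the properties listed in Theorem 2, and $\liminf_{\chi\downarrow1}u(\chi x)\ge u(x)$.*

*Proof.* (a) We have
$$\frac{\mu^-(\zeta)}\zeta=1-\int_0^1\frac{F(\lambda\zeta)}{F(\zeta)}\,d\lambda,\qquad\frac{\mu^+(\zeta)}\zeta=1+\int_1^\infty\frac{1-F(\lambda\zeta)}{1-F(\zeta)}\,d\lambda .$$
A log-concave density has log-concave distribution and survival functions (Bagnoli and Bergstrom, 2005). Applied to $\ln Z$, this makes the first integrand nondecreasing in $\zeta$ and the second nonincreasing. The limit follows by dominated convergence.

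(b) For every $\lambda'<1$, equation (4) gives
$$\beta(1-\lambda')\rho F(\lambda'\rho)\le1-\beta\le\frac{\rho F(\rho)}{1-\rho}.\tag{7}$$
For $\lambda<1$, use the left inequality with $\lambda'\in(\lambda,1)$ and the tail condition. For $\lambda>1$, use the right inequality and the tail condition.

(c) Clearly $u(1)=0$. By (6), $u(x)\le n(x^{1/n}-1)$ for all $n$, so $u(x)\le\ln x$.

If all factors in (5) are at most $\Xi$, their total cost is at least $k(\zeta(\Xi))\ln x$. Taking $\Xi=x$ gives $u(x)>0$ for $x>1$. For any $\Xi>1$ we obtain
$$\min\Big\{k(\zeta(\Xi))\ln x,\ \inf_{\xi>\Xi}j(\xi)\Big\}\le u(x)\le j(x).$$
Since $j(\xi)=(1-1/\xi)q(\xi)/\mu^+(\zeta(\xi))\to1$ as $\xi\to\infty$, it follows that $u(x)\to1$.

The last claim is trivial for $x=1$. For $x>1$, take any factorization of $\chi x$ with $\chi\le2$. Keep factors until their product first reaches $x$, and shrink the last one kept so that the product equals $x$. That factor changes by a ratio of at most $\chi$. Since $j$ is nonnegative and uniformly continuous on $[1,2x]$, the claim follows. ∎

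**Lemma 3.** *Let $\mathcal S$ be a set of triples $(x,a,b)\in[1,\infty)\times[0,1]^2$. Suppose that each triple is assigned a rule with either one review, or two reviews separated by a cutoff. Suppose that each review leads to a triple in $\mathcal S$ or to a triple $(x',0,1)$ with $x'<1$. If Bayes' rule, (1) and (3) hold for these assigned values, then every triple in $\mathcal S$ gives the initial values of a pure equilibrium.*

*Proof.* Follow the assigned rules, treating unused reviews as synonyms of a used one. The actual and assigned values of $(a,b)$ are bounded, agree at closed histories, and both satisfy (1). The supremum of their difference is therefore at most $\beta$ times itself. Hence they coincide, and (3) holds for the actual values. ∎

### A.2 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $R_*$ be the infimum of $R$ over the open histories of a profile. A closing review has $R_m=x_m=\mathbb E[y\mid m]$, and $y\ge Z$. So (1) gives
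$$R_*\ge1-\beta+\beta\,\mathbb E\min\{Z,R_*\}.$$
This is equivalent to $(1-\beta)(1-R_*)\le\beta\,\mathbb E(R_*-Z)^+$, so $R_*\ge\rho$.

Now assume Regularity and fix $\lambda,X>1$. Alternate between two phases. In a polling phase, hold polls with factor $\min\{x,2\}$ until $x=1$. In a trial, close the market if $Z\le\lambda\rho$ and pass otherwise, until $x\ge X$. For large $\beta$, the closing odds are at most $\lambda X\rho<1$. Hence $x_0b_0\le\lambda X\rho$ by (2).

The expected total time spent in trials is at most $1/F(\lambda\rho)$. By the maximal inequality, each trial is survived with probability at most $1/X$. The expected number of polling phases is therefore bounded, and each starts at odds at most $\max\{x_0,2X\}$.

During polling, the expectation of $\ln x+\mathbf 1\{x>1\}$ falls by at least a fixed positive amount per period. For $x>2$ this follows from the strict Jensen inequality. For $1<x\le2$, the indicator drops with probability at least $F(\zeta(2))$, while $\ln x$ does not rise in expectation. So the expected total polling time is $O(1)$.

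By Lemma 2(b), $a_0\le(1-\beta)\mathbb E\tau=o(\rho)$. Letting $\lambda,X\downarrow1$ completes the proof. ∎

**Proof of Proposition 2.** (1) A *plan* is a sequence of cutoffs in $[0,\infty]$ that stops sales after the first $t$ with $Z_t\le\zeta_t$. The space of plans is compact in the product topology, and $(a,b)$ is continuous on it. For each $x\ge1$, select the lexicographically least plan that minimizes $a+xb$. This selection is measurable, and the minimum is at most one because never stopping gives one.

Let $(a',b')$ be the values of the selected plan's tail. The objective equals
$$1-\beta+\beta\,\mathbb E\big[y\mathbf 1\{Z\le\zeta_0\}+(a'+yb')\mathbf 1\{Z>\zeta_0\}\big].$$
Optimality forces $x\zeta_0=a'/(1-b')\in(0,\infty)$, which is condition (3). It also forces the tail to be optimal at $x'=x\mu^+(\zeta_0)>x$. Any plan optimal at $x'$ could replace the tail, so the tail is the plan selected at $x'$. The strategy is thus stationary.

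Finally, $a'+b'\le a'+x'b'\le1$ gives $x\zeta_0\le1$. A warning therefore closes the market, and a pass keeps it open. Read all other reviews as warnings.

(2) Suppose that $R_0\le C\rho$ along a sequence $\beta\to1$. Fix $\varepsilon\in(0,1)$ and let $T=\lceil2C\rho/(\varepsilon(1-\beta))\rceil$, so that $1-\beta^T\sim2C\rho/\varepsilon$. We have
$$a_0\ge(1-\beta^T)\prod_{t<T}(1-F(\zeta_t)),\qquad b_0\ge\beta^T\Big(1-\prod_{t<T}(1-G(\zeta_t))\Big).$$
For large $\beta$, the second inequality gives $\sum_{t<T}G(\zeta_t)\le2C\rho$, so $\max_{t<T}F(\zeta_t)\to0$. The first then gives $\sum_{t<T}F(\zeta_t)\ge\frac12\ln(1/\varepsilon)$.

Since $G(\zeta)\ge\frac\rho2(F(\zeta)-F(\rho/2))$, we obtain
$$4C\ge\tfrac12\ln(1/\varepsilon)-TF(\rho/2).$$
The last term vanishes by Lemma 2(b). This is a contradiction for small $\varepsilon$. ∎

### A.3 Proof of Theorem 1

The lower bound follows from Proposition 1 and $D\le a_0$.

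For the upper bound, let $\omega(z)=z\ln(e/z)$ on $[0,1]$ and $\omega(z)=1$ for $z>1$. This function is concave and nondecreasing, with $\omega(0)=0$. For a nonnegative supermartingale $M_t$, the maximal inequality gives
$$\mathbb E\min\{1,\sup_tM_t\}\le\int_0^1\min\{1,M_0/z\}\,dz=\omega(M_0).\tag{8}$$
Since $R_0\le1$, we may assume that $\rho\le1/2$.

**Step 1. A bad product sells little: $a_0\le D+(2+x_0)\omega(\rho)$.**

Let $T$ be the first period in which the history is open and not deaf, and $Z_T\le\rho$. Set $T=\infty$ if there is none. The expected number of open, non-deaf periods up to and including $T$ is at most $1/F(\rho)$.

Reviewer $T$ can close the market, so (3) implies $a_{T+1}\le y_T\le\rho x_T$. Split purchases into those up to $T$ and those after $T$, and apply (8) to $\rho x_t$. This gives
$$a_0\le D+\frac{1-\beta}{F(\rho)}+\omega(x_0\rho).$$
The middle term is at most $2\rho$ by (7), which does not use Regularity. The last is at most $x_0\omega(\rho)$.

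**Step 2. A good product is rarely lost: $x_0b_0\le\omega(K_0a_0)$.**

On $\{\tau<\infty\}$, Lemma 1 gives $\beta^\tau y_{\tau-1}\le\min\{1,K_0\beta^{\tau-1}a_{\tau-1}\}$. By (1), $\beta^ta_t$ is a nonnegative supermartingale. The claim follows from (2) and (8).

Combining the steps and using concavity,
$$R_0\le(1+K_0)\omega(a_0)\le(1+K_0)(2+x_0)\big[\omega(D)+\omega(\omega(\rho))\big].$$
Since $\omega(\omega(\rho))\le\rho\ln^2(e/\rho)$, the theorem follows. ∎

### A.4 Proof of Theorem 2

Steps 1–4 prove the lower bound on regret, and Steps 5–8 construct the equilibria.

For Steps 1–4, fix $\lambda\in(0,1)$ and $C>0$. Consider equilibria with $R_0\le C\rho$ as $\beta\to1$. Call a history *moderate* if $1\le x\le2x_0$ and $R\le C\rho$. All error terms are uniform over moderate histories, and $l$ denotes the cutoff of Lemma 1.

**Step 1. At every open history, $xb\ge\lambda(\rho-\eta a)$, where $\eta\to0$ does not depend on the history.**

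We have
$$\mathbb E[\beta^\tau;\tau<\infty,\ Z_{\tau-1}\le\lambda\rho]\le F(\lambda\rho)\sum_{t\ge0}\beta^t\,\mathbb P(\tau>t)=\frac{F(\lambda\rho)\,a}{1-\beta}.$$
Since $y_{\tau-1}\ge Z_{\tau-1}$, equation (2) gives
$$xb\ge\lambda\rho\Big(1-a-\frac{F(\lambda\rho)a}{1-\beta}\Big).$$
Take $\eta=\rho+\rho F(\lambda\rho)/(1-\beta)$, which vanishes by Lemma 2(b).

**Step 2. At a moderate history with $l>\lambda\rho x$, we have $R\ge(1-o(1))\lambda\rho\,(2+j(x))$.**

Lemma 1 gives $l=O(\rho)$. Open reviews have $x_m\ge1$, so
$$\mathbb E b_m\le F(l)+\mathbb E[x_mb_m]=F(l)+xb/\beta=o(1).$$
Lemma 1 now gives $a\ge(1-o(1))\lambda\rho x$, and Step 1 gives $xb\ge(1-o(1))\lambda\rho$. Add these and use $x-1\ge j(x)$.

**Step 3. A moderate history with $l\le\lambda\rho x$ has an open successor with lower regret.** Precisely, there are $\xi,\xi'\ge1$ and $1\le\chi\le1+O(F(\lambda\rho))$ such that the successor's odds $x'$ and regret $R'$ satisfy
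$$x'=\frac{\chi x}{\xi\xi'},\qquad R\ge R'+\frac{1-\beta}2+(1-o(1))\lambda\rho\,\big[j(\xi)+j(\xi')\big].\tag{9}$$

*Choice of successor.* For large $\beta$ we have $l<1$. The function $\varphi$ is concave, nonnegative and nondecreasing. The types for which a given review is optimal form an interval on which $\varphi$ is affine. By Bayes' rule, this interval almost surely contains $x_m$. Almost every $y\in(l,1)$ sends a review with $x_m\ge1$, so $\varphi$ is affine on $[l,1]$.

Let $r\in[1,\infty]$ be the right end of this affine piece, on which we write $\varphi(y)=a'+yb'$. Almost surely, the types in $(l,r)$ are exactly those who send open reviews with values $(a',b')$. The odds induced by these reviews average to $\bar y=\mathbb E[y\mid l<y<r]$. Choose one of them with $1\le x'\le\bar y$, so that $R'=a'+x'b'$. Put
$$y^-=\mathbb E[y\mid y<r],\qquad\xi=x/y^-,\qquad\xi'=\bar y/x',\qquad\chi=\bar y/y^-.$$
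Then $1\ge1/\chi\ge1-F(l/x)/F(r/x)$. The bound on $\chi$ follows because $r/x\ge1/(2x_0)$.

*Preliminary bounds.* By (1) and (3), $R=1-\beta+\beta\,\mathbb E\varphi(y)$. Thus $R\ge\beta(1-F(1))\varphi(1)$, and concavity gives $\varphi(y)\le O(\rho)\max\{1,y\}$. In particular, $a'$, $b'$ and $R'$ are $O(\rho)$. Step 1 then gives
$$x'b'\ge(1-o(1))\lambda\rho.\tag{10}$$

Write $S(z)=\mathbb P(y>z)$. Integration by parts gives
$$\mathbb E\varphi(y)=(a'+y^-b')+S(r)(r-y^-)b'+\int_r^\infty S(z)\varphi'(z)\,dz-(1-b')\,\mathbb E(l-y)^+.\tag{11}$$
The last term is $O(\rho F(\lambda\rho))$. By (6) and (10), the first term satisfies
$$a'+y^-b'=R'+x'b'(\xi'-1)-(\bar y-y^-)b'\ge R'+(1-o(1))\lambda\rho\,j(\xi')-O(\rho F(\lambda\rho)).$$

*The two middle terms of (11).* We show that they sum to at least $(1-o(1))\lambda\rho\,j(\xi)$. If $r=\infty$, they are absent and $\xi=1$. Otherwise set $\zeta=r/x=\zeta(\xi)$. By (10) and $x'\le\chi y^-$,
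$$S(r)(r-y^-)b'\ge(1-o(1))\lambda\rho\,S(r)\,(q(\xi)-1).\tag{12}$$

For each $z>0$ we have $\int_z^\infty S=(1-k(z/x))\,\mathbb E[y;y>z]$. Since $k$ is nondecreasing,
$$\int_r^zS\ \ge\ (1-k(\zeta))\,\mathbb E[y;r<y<z]\qquad\text{for all }z\in(r,\infty].$$
The function $\varphi'$ is nonnegative and nonincreasing. On $(r,\infty)$ it is therefore a positive mixture of indicators of intervals $(r,z)$. Also, $\varphi'(y)=b_m$ almost surely, and the review determines whether $y>r$. Hence
$$\int_r^\infty S\varphi'\ \ge\ (1-k(\zeta))\,\mathbb E[y\varphi'(y);y>r]=(1-k(\zeta))\,\mathbb E[x_mb_m;y>r].$$
On $\{y>r\}$ we have $a_m\le\varphi(y)\le O(\rho)y$. Step 1 gives
$$\int_r^\infty S\varphi'\ \ge\ \lambda\rho\,S(r)(1-k(\zeta))-o(\rho)\,\mathbb E[y;y>r].\tag{13}$$

By (6), $S(r)(q(\xi)-k(\zeta))=j(\xi)$. So the main terms of (12) and (13) have the required sum. To control the error in (13), write
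$$j(\xi)=\frac{\mathbb E[y;y>r]}{x}\;k(\zeta)\Big(\frac1{\mu^-(\zeta)}-\frac1{\mu^+(\zeta)}\Big).$$
Here $k(\zeta)\ge k(1/(2x_0))$, and the last factor is at least $\min\{1/\mu^-(1)-1,\ 1-1/\mu^+(1)\}>0$. Thus $\mathbb E[y;y>r]=O(j(\xi))$, as needed.

Substitute these bounds into $R=1-\beta+\beta\,\mathbb E\varphi(y)$. Both $(1-\beta)R'$ and $\rho F(\lambda\rho)$ are $o(1-\beta)$, which gives (9).

**Step 4. Every family of equilibria satisfies $\liminf R_0/\rho\ge2+u(x_0)$.**

Starting from the initial history, apply Step 3 for as long as it applies. Each application lowers regret by at least $(1-\beta)/2$, so there are at most $2C\rho/(1-\beta)$ applications. By Lemma 2(b), the product $\bar\chi\ge1$ of their factors $\chi$ tends to one. All histories visited are therefore moderate, and the last one is covered by Step 2.

The factors $\xi$ and $\xi'$ along the path, together with the final odds, have product $\bar\chi x_0$. Summing (9) and using Step 2,
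$$R_0\ge(1-o(1))\lambda\rho\,\big[2+u(\bar\chi x_0)\big].$$
Apply Lemma 2(c) and let $\lambda\uparrow1$. Since $C$ was arbitrary, the claim follows.

**Step 5. Choice of parameters for the construction.**

Now fix $\lambda>1$, $X>1$ and $\varepsilon>0$. Let $\kappa=X\ln X/(X-1)$. Since $X-1>\sqrt X\ln X$, we have $(X-1)/\kappa>\ln X$. Make the following choices in order, all independently of $\beta$.

- Choose $N$ with $N(X^{1/N}-1)<(X-1)/\kappa$.
- Choose $n\ge0$ factors $\xi_i^0>1$ with product $x_0$ and $\sum_i j(\xi_i^0)\le u(x_0)+\varepsilon$.
- Choose $\underline\xi>1$ smaller than $X^{1/N}$ and all $\xi_i^0$. Put $\bar\mu=\mu^+(\zeta(\underline\xi))$, so that $\nu(\xi)\le\bar\mu\xi$ for $\xi\ge\underline\xi$.
- Choose $\delta>0$ with $n\delta\le\varepsilon$, $\delta<(1-1/\underline\xi)/\bar\mu$, and
$$N(X^{1/N}-1+\delta)<(X-1)/\kappa.\tag{14}$$

For a large constant $\Lambda$, define
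$$I=[\underline\xi,\Lambda^{3/2}],\qquad s(\xi)=\delta+\delta\max\{0,\ln(\nu(\xi)/\Lambda)\},\qquad J(\xi)=j(\xi)+s(\xi).$$
Take $\Lambda$ large enough that all $\xi_i^0$ and a neighborhood of $X^{1/N}$ lie in $I$ and have $s=\delta$. The margin $s$ will pay for the time that polls take, and will let us keep their factors in the compact set $I$.

We claim that for every $\xi\ge\underline\xi$,
$$J(\nu(\xi))<\Delta(\xi)+s(\xi).\tag{15}$$
Write $\xi^+=\nu(\xi)$ and $z=\nu(\xi^+)/\xi^+\in(1,\bar\mu]$. Since $q$ is nonincreasing,
$$j(\xi^+)=q(\xi^+)(1-1/\xi^+)/z\le\Delta(\xi)/z.$$
Also $\Delta(\xi)\ge1-1/\underline\xi$ and $1-1/z\ge(\ln z)/\bar\mu$. Therefore
$$\Delta(\xi)-j(\xi^+)\ge(1-1/\underline\xi)(1-1/z)>\delta\ln z\ge s(\xi^+)-s(\xi),$$
which is (15). By continuity, the gap in (15) is bounded away from zero on $I$.

Finally, suppose that $\xi\in I$ but $\xi^+\notin I$, so that $\Lambda^{3/2}<\xi^+\le\bar\mu\Lambda^{3/2}$. For large $\Lambda$ we then have $\sqrt{\xi^+}\in I$, $s(\sqrt{\xi^+})=\delta$, and
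$$2J(\sqrt{\xi^+})\le2(q(\underline\xi)+\delta)\le\tfrac\delta2\ln\Lambda\le J(\xi^+).$$
Fix such a $\Lambda$. Then, for every $\xi\in I$, the number $\nu(\xi)$ is a product of one or two factors in $I$ whose values of $J$ sum to at most $J(\nu(\xi))$.

We describe a triple $(x,a,b)$ by the coordinates $(x,g,w)$, where $g=1-a$ and $w=xb/g$. Its loss to type $y$ is $1-g(1-wy/x)$. Put
$$w^*=\kappa\lambda\rho,\qquad W=\big[w^*-\rho\sqrt{F(2\lambda\rho)},\ w^*\big].$$
Let $\mathcal S_0$ consist of all $(x,g,w)$ such that, for some finite and possibly empty list of factors $\xi_i\in I$,
$$w\in W,\qquad x=\prod_i\xi_i,\qquad0<g\le(1-\lambda\rho)\exp\Big(-w\sum_iJ(\xi_i)\Big).\tag{16}$$
We now assign a rule to each of these triples, for $\beta$ close to one.

**Step 6. If $x>1$, a poll leads back into $\mathcal S_0$.**

Let $\xi$ be the last factor in (16), and let $\zeta=\zeta(\xi)$. Hold a poll with factor $\xi$. Assign the successors $(x/\xi,g^-,w)$ and $(x\nu(\xi)/\xi,g^+,w)$, where $g^-$ and $g^+$ solve
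$$g^+(1-wk(\zeta))=g^-(1-wq(\xi)),\qquad g=\beta\big[F(\zeta)g^-+(1-F(\zeta))g^+\big].$$
For large $\beta$, we have $0<g^+<g^-$. The first equation makes type $y=x\zeta$ indifferent. The high review has the smaller $b$, so (3) holds for all types. The second equation gives (1), because $w$ is unchanged.

By (6), these equations are equivalent to
$$\frac{g^+}{g^-}=1-\frac{w\Delta(\xi)}{1-wk(\zeta)},\qquad\frac g{g^-}=\beta\Big(1-\frac{wj(\xi)}{1-wk(\zeta)}\Big).$$
Since $1-\beta=o(w)$, uniformly over $\xi\in I$ and $w\in W$,
$$g^-=g\,e^{w(j(\xi)+o(1))},\qquad g^+=g^-e^{-w(\Delta(\xi)+o(1))}.$$

Let $\Gamma$ be the upper bound in (16) with the last factor removed. Then
$$g^-\le\Gamma e^{-w(s(\xi)-o(1))}\le\Gamma,\qquad g^+\le\Gamma e^{-w(s(\xi)+\Delta(\xi)-o(1))}\le\Gamma e^{-wJ(\nu(\xi))},$$
where the final inequality uses (15). The low successor satisfies (16) with $\xi$ deleted. The high successor satisfies it with $\xi$ replaced by the factorization of $\nu(\xi)$ from Step 5.

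**Step 7. If $x=1$, a grace period or a trial leads back into $\mathcal S_0$ or closes the market.**

If $g\le\beta(1-\lambda\rho)$, use a single review with successor $(1,g/\beta,w)\in\mathcal S_0$.

Otherwise begin a trial, and count time from its start. In this step, $(x_t,a_t,b_t)$ denotes the triple after $t$ passes. The initial odds are one, and
$$a_0=\lambda\rho+o(\rho),\qquad b_0=\kappa\lambda\rho+o(\rho).$$
All estimates below are uniform over such starting points. Choose $\zeta_t$ to solve
$$k(\zeta_t)=\frac{a_t-(1-\beta)}{x_t(\beta-b_t)}.\tag{17}$$
The reviewer warns if $Z\le\zeta_t$. After a pass, set
$$x_{t+1}=x_t\mu^+(\zeta_t),\qquad a_{t+1}=\frac{a_t-(1-\beta)}{\beta(1-F(\zeta_t))},\qquad b_{t+1}=\frac{b_t-\beta G(\zeta_t)}{\beta(1-G(\zeta_t))}.$$
These formulas give Bayes' rule and (1). Equation (17) is equivalent to $x_t\zeta_t(1-b_{t+1})=a_{t+1}$, the indifference condition for (3). We must check that the recursion is well defined and returns to $\mathcal S_0$.

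*Estimates along the trial.* Let $P_t=\prod_{i<t}(1-F(\zeta_i))$ and $Q_t=\prod_{i<t}(1-G(\zeta_i))$. Then $x_t=Q_t/P_t$ and
$$\beta^tP_ta_t=a_0-(1-\beta)\sum_{i<t}\beta^iP_i,\qquad\beta^tQ_tb_t=b_0-\sum_{i<t}\beta^{i+1}Q_iG(\zeta_i).\tag{18}$$
Suppose that $x_i\le2X$ and $\zeta_i\in[\sqrt\lambda\,\rho,\,2\lambda\rho]$ for all $i<t$. Since $G(\zeta_i)\le\zeta_iF(\zeta_i)$,
$$\sum_{i<t}F(\zeta_i)=(1+o(1))\ln x_t=O(1).$$
Hence $Q_t=1-O(\rho)$, and Lemma 2(b) gives $(1-\beta)t=o(\rho)$. By (18),
$$a_t=\lambda\rho x_t+o(\rho),\qquad b_t=O(\rho).$$
The function $k$ is continuous and nondecreasing, with $k(\zeta)\sim\zeta$ at zero. So (17) has a solution, and $\zeta_t=\lambda\rho+o(\rho)$.

By induction, these estimates hold until $x_t$ exceeds $2X$, which takes finitely many steps of size $o(1)$. Warnings induce odds $O(\rho)$ and so close the market. Lemma 2(a) gives $G(\zeta_i)=(1+o(1))\lambda\rho F(\zeta_i)$. Substituting this into (18),
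$$w_t:=\frac{x_tb_t}{1-a_t}=\lambda\rho\,x_t(\kappa-\ln x_t)+o(\rho).$$

*End of the trial.* The function $x(\kappa-\ln x)$ is strictly concave, and it equals $\kappa$ at both $x=1$ and $x=X$. End the trial at the first $T$ with $x_T\ge\sqrt X$ and $w_T\le w^*$. Then $x_T=X+o(1)$ and $w_{T-1}>w^*$. Moreover, $a_t,b_t\in(0,1)$ for all $t\le T$.

By (1), $w_{T-1}$ is a weighted average of $w_T$ and the odds after a warning. Those odds are $O(\rho)$, and their weight is $\beta F(\zeta_{T-1})/(1-a_{T-1})$. Hence $w_T\ge w^*-O(\rho F(2\lambda\rho))$, so $w_T\in W$ for large $\beta$.

Finally, $g_T=1-\lambda\rho X+o(\rho)$. By (6) and (14), for large $\beta$,
$$\frac1{w_T}\ln\frac{1-\lambda\rho}{g_T}=\frac{X-1}\kappa+o(1)\ \ge\ N\,J(x_T^{1/N}).$$
Thus $(x_T,g_T,w_T)$ satisfies (16) with $N$ equal factors.

**Step 8. The construction attains the stated regrets.**

Add the intermediate triples of all trials to $\mathcal S_0$. By Steps 6 and 7, Lemma 3 applies to the resulting set. Using the factors $\xi_i^0$, this set contains $(x_0,g,w^*)$ at the prior odds $x_0$ whenever
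$$0<g\le(1-\lambda\rho)\exp\big(-w^*(u(x_0)+2\varepsilon)\big).$$
The regret of this triple is $1-g(1-w^*)$. Permanent babbling gives regret one. Therefore $\mathcal R(\beta)$ contains an interval with right endpoint one and left endpoint
$$\lambda\big[1+\kappa(1+u(x_0)+2\varepsilon)\big]\rho+o(\rho).$$
As $\lambda,X\downarrow1$ and $\varepsilon\downarrow0$, the coefficient tends to $2+u(x_0)$. This proves the first inclusion.

The second inclusion follows from Step 4 and $R_0\le1$. Proposition 1 gives the limit of the ratio, and Lemma 2(c) gives the properties of $u$. ∎
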